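\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Run}{Run}

\title{Adaptive Tikhonov Regularization Is Polynomially Faster\\
than Every Prescribed Schedule for Computing the Viscosity Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
Inertial gradient algorithms with vanishing Tikhonov regularization follow the viscosity curve, that is, the curve of regularized minimizers which ends at the minimum-norm solution. Their coefficients are normally fixed in advance. We prove that fixing them has a polynomial cost, even when all constants of the problem are known. Consider smooth convex functions with quadratic growth and condition number $\kappa$. An inertial algorithm that chooses its Tikhonov parameters from the norms of its iterates computes the whole curve to relative accuracy $\eta$ with $\mathcal O(\sqrt\kappa\,\eta^{-1}\ln\eta^{-1})$ gradients. This order is optimal among all deterministic first-order methods. In contrast, up to logarithms, every method with prescribed coefficients needs $\kappa^{1/3}\eta^{-4/3}$ gradients, whatever its momentum, memory, restarts and post-processing. If it must also tolerate relative gradient errors proportional to $\eta$, as the adaptive algorithm does, it needs $\sqrt\kappa\,\eta^{-3/2}$ gradients, and this order is attained. Both lower bounds extend to all methods that adapt coordinate by coordinate, such as AdaGrad and Adam.

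\tableofcontents

\section{Introduction}

Let $\Hc=\ell^2$. Given $R>0$ and $L\ge2\mu>0$, we put $\kappa:=L/\mu$ and study functions $f\colon\Hc\to\R$ such that
\begin{equation}\label{A}\tag{$\mathcal A$}
\begin{cases}
f\text{ is convex and }\nabla f\text{ is $L$-Lipschitz continuous},\\
\Sc:=\arg\min f\neq\emptyset,\text{ and its minimum-norm element satisfies }\|x^*\|\le R,\\
f(x)-\min f\ge\frac\mu2\dist(x,\Sc)^2\text{ for all }x\in\Hc .
\end{cases}
\end{equation}
The last condition is quadratic growth. It allows $\Sc$ to be a large set. The \emph{viscosity curve}, or Tikhonov regularization path, is
\[
x(\varepsilon):=\arg\min\varphi_\varepsilon,\qquad
\varphi_\varepsilon:=f+\tfrac\varepsilon2\|\cdot\|^2\quad(\varepsilon>0),
\qquad x(0):=x^* .
\]
Adly, Ho and Nguyen \cite{AHN} studied the algorithm
\begin{equation}\label{triga}\tag{TRIGA}
\begin{cases}
y_k=x_k+(1-\delta\sqrt{s\varepsilon_k})(x_k-x_{k-1}),\\
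x_{k+1}=y_k-s\big(\nabla f(y_k)+\varepsilon_ky_k\big).
\end{cases}
\end{equation}
For $\varepsilon_k=k^{-p}$ with $0<p<2$, and without a growth assumption, they proved $\|x_k-x(\varepsilon_k)\|^2=\mathcal O(k^{-(2-p)/2})$ and deduced that $x_k\to x^*$. One run of \ref{triga} thus approximates a whole family of regularized solutions. The first question in their conclusion is how to choose $(\varepsilon_k)_k$ adaptively.

This raises a more basic question: can an adaptive choice achieve anything that a well-designed prescribed choice cannot? For minimizing a smooth convex function, the worst-case answer is no \cite{KF,Drori}. We show that for computing the viscosity curve the answer is yes:
\begin{itemize}
\item we give an adaptive version of \ref{triga} whose complexity has the optimal order among all deterministic first-order methods;
\item we prove that every method with prescribed coefficients, and more generally every coordinatewise method, is slower by a power of the accuracy;
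\item we determine this power for methods that tolerate small relative errors in the gradient.
\end{itemize}

\subsection{Related works}

\subsubsection{Continuous-time dynamics}

Algorithm \ref{triga} discretizes the system
$\ddot x+\delta\sqrt{\varepsilon(t)}\,\dot x+\nabla f(x)+\varepsilon(t)x=0$
of Attouch and L\'aszl\'o \cite{AL} and Attouch, Balhag, Chbani and Riahi \cite{ABCR}. In \cite{ABCR}, strong convergence is obtained by estimating the distance to the viscosity curve. Li, He and Xiao \cite{LHX} recently proved strong convergence for the critical decay $\varepsilon(t)=c/t^2$, with damping $\alpha/t$ and $\alpha>3$. In these works $\varepsilon(\cdot)$ is a given function of time.

\subsubsection{Discrete algorithms}

Besides \cite{AHN}, explicit algorithms with minimum-norm selection were given by Karapetyants and L\'aszl\'o \cite{KL}. The critical exponent is treated in \cite{Shehu,LHX}. These schedules are also prescribed.

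The approximation of entire regularization paths has been studied in statistical learning. For an objective accuracy $\Delta$, Giesen et al.\ \cite{Giesen} showed that $\mathcal O(\Delta^{-1/2})$ parameter values suffice, and Ndiaye et al.\ \cite{Ndiaye} related this number to the regularity of the loss. Zhu and Liu \cite{ZL} computed the Tikhonov path with $\mathcal O(\Delta^{-1}\ln\Delta^{-1})$ gradient steps. Dong, Grigas and Gupta \cite{DGG} obtained faster rates for very smooth paths. The lower bounds in \cite{Giesen,Ndiaye} count grid points, so they do not limit what a general method can learn from its gradients.

\subsubsection{Adaptive and prescribed coefficients}

For smooth convex minimization, a method with prescribed coefficients is exactly minimax optimal \cite{KF,Drori}. Under quadratic growth with known $\mu$, prescribed restarts give the accelerated linear rate \cite{NNG}. The closest separation known to us is due to Arjevani and Shamir \cite{AS}, who showed that oblivious methods lose acceleration when the strong convexity constant is withheld from them. The recent work \cite{Silver} concerns adaptive step sizes for gradient descent. Here all constants are known, and momentum and memory are unrestricted.

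In approximation theory, Korneichuk \cite{Korn} showed that adaptive sampling is polynomially better than nonadaptive sampling for monotone H\"older functions; see also \cite{Novak}. The monotonicity of $\|x(\varepsilon)\|$ plays a similar role below. However, lower bounds for nonadaptive sampling do not apply to our problem. A method with prescribed coefficients still queries points that depend on $f$.

\subsection{Motivation and main contributions}

We first fix the model. At a query point $y_k$, an oracle with relative error $\rho\ge0$ returns $f(y_k)$ and a vector $g_k$ such that
\[
\|g_k-\nabla f(y_k)\|\le\rho\|\nabla f(y_k)\| .
\]
The case $\rho=0$ is the usual exact oracle. A \emph{method} is a deterministic rule that makes at most $N$ queries and then returns a curve $\hat x\colon[0,L]\to\Hc$. The rule may depend on $L,\mu,R,\eta,\rho$. The returned curve may be any function of the answers. The method is \emph{$(\eta,\rho)$-accurate} if
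\[
\sup_{0\le\varepsilon\le L}\|\hat x(\varepsilon)-x(\varepsilon)\|\le\eta R
\]
for every $f$ satisfying \eqref{A} and all admissible answers.

\begin{definition}\label{def:cw}
A method is \emph{open-loop} if $y_k=\sum_{j<k}c_{kj}g_j$ with real coefficients that do not depend on $f$. It is \emph{coordinatewise} if, for every coordinate $i$,
\[
y_k^{(i)}=\Phi_{k,i}\big(g_1^{(i)},\dots,g_{k-1}^{(i)}\big),
\]
where the $\Phi_{k,i}$ are arbitrary functions, independent of $f$, that vanish at the origin.
\end{definition}

Started at the origin, Nesterov's method, \ref{triga} and the algorithm of \cite{KL} are open-loop for all prescribed parameters. They remain so with gradient-difference corrections, prescribed restarts, or several interleaved runs. Open-loop methods are coordinatewise. So are AdaGrad, Adam and sign-based methods with any prescribed weight decay.

Our results are Theorems~\ref{thm:upper}, \ref{thm:cw} and \ref{thm:all}, summarized in Table~\ref{tab}. The main one is Theorem~\ref{thm:cw}, which gives the lower bounds in the last two rows. With exact gradients the separation is polynomial, but we locate the open-loop exponent only between $4/3$ and $3/2$.

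\begin{table}[htbp]
\centering
\caption{Number of gradients, up to absolute constants. Here $\Lambda:=\ln(1/\eta)$, and $\eta\le\kappa^{-1/2}$ is sufficiently small.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Methods & Oracle & Lower bound & Upper bound\\
\midrule
All & $0\le\rho\le\eta/120$ & $\sqrt\kappa\,\eta^{-1}\Lambda$ & $\sqrt\kappa\,\eta^{-1}\Lambda$\\
Open-loop or coordinatewise & $\rho=0$ & $\kappa^{1/3}\eta^{-4/3}\Lambda^{-2/3}$ & $\sqrt\kappa\,\eta^{-3/2}$\\
Open-loop or coordinatewise & $\rho=\eta/120$ & $\sqrt\kappa\,\eta^{-3/2}\Lambda^{-1}$ & $\sqrt\kappa\,\eta^{-3/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of the paper}

Section~\ref{sec:upper} presents the algorithm, with a closed-loop and an open-loop rule, and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:concl} lists the remaining questions. Appendix~\ref{app} records the facts about Moreau envelopes that we use. All constants in $\mathcal O(\cdot)$ are absolute.

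\section{Adaptive Tikhonov-regularized inertial algorithm and complexity analysis}\label{sec:upper}

\subsection{The algorithm}

For $0<\varepsilon\le L$ and $\Gamma\ge\Delta>0$, let $\Run(\varepsilon,z,\Gamma,\Delta)$ be the last iterate of
\[
\Big\lceil 8\sqrt{L/\varepsilon}\,\ln(3\Gamma/\Delta)\Big\rceil
\le 9\sqrt{L/\varepsilon}\,\ln(3\Gamma/\Delta)
\]
steps of \ref{triga} with $\delta=1$, $s=1/(4L)$, $\varepsilon_k\equiv\varepsilon$ and $x_0=x_1=z$. The oracle answer $g_k$ replaces $\nabla f(y_k)$. Put
\[
\alpha_j:=2^{-j}L,\qquad \Delta_j:=\frac{\alpha_j\eta^2R^2}{56},\qquad
J:=\min\Big\{j:\alpha_j\le\frac{\mu\eta^2}{16}\Big\}.
\]

\begin{algorithm}[htbp]
\caption{TRIGA with bisection of the Tikhonov parameter}\label{algo}
\begin{algorithmic}[1]
\For{$j=1,\dots,J$}
\State $z_\varepsilon\gets\Run(\varepsilon,0,LR^2,\Delta_j)$ for $\varepsilon\in\{\alpha_j,2\alpha_j\}$.
\State Start a list with the interval $[\alpha_j,2\alpha_j]$.
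\While{the list is not empty}
\State Remove an interval $I=[\alpha,\beta]$ from the list.
\If{$\Gamma(I)\le7\Delta_j$}
\State Set $\hat x:=z_\beta$ on $I$.
\Else
\State $\gamma\gets(\alpha+\beta)/2$ and $z_\gamma\gets\Run(\gamma,z_\beta,\Gamma(I),\Delta_j)$.
\State Add $[\alpha,\gamma]$ and $[\gamma,\beta]$ to the list.
\EndIf
\EndWhile
\EndFor
\State Set $\hat x:=\hat x(\alpha_J)$ on $[0,\alpha_J]$.
\end{algorithmic}
\end{algorithm}

An interval $I=[\alpha,\beta]$ of stage $j$ has \emph{depth} $i$ if its length is $2^{-i}\alpha_j$. We consider two rules for $\Gamma(I)$ in Algorithm~\ref{algo}:
\begin{align}
\Gamma(I)&:=\frac{\beta-\alpha}{2}\big(\|z_\alpha\|^2-\|z_\beta\|^2\big)+2\Delta_j,
\label{CL}\tag{CL}\\
\Gamma(I)&:=(\bar w_{j,i}+6)\Delta_j,\qquad
\bar w_{j,i}:=280\,\eta^{-2}\,2^{-i}\min\{2^{-i},\alpha_j/\mu\}.
\label{OL}\tag{OL}
\end{align}
The closed-loop rule \eqref{CL} feeds back one number per run, the norm of the last iterate. With \eqref{OL}, all parameters and run lengths are fixed in advance, so the method is open-loop. In both cases the Tikhonov parameters are not visited in monotone order.

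\subsection{Preparatory results}

We write
\[
V(\varepsilon):=\min\varphi_\varepsilon,\qquad
G_\varepsilon:=\varphi_\varepsilon-V(\varepsilon),\qquad
\Theta(\varepsilon):=\tfrac12\|x(\varepsilon)\|^2 .
\]
By strong convexity, $G_\varepsilon(x)\ge\frac\varepsilon2\|x-x(\varepsilon)\|^2$. The first lemma collects classical properties of the curve.

\begin{lemma}\label{lem:path}
Assume \eqref{A} and let $0\le\alpha<\beta$. Then
\[
\frac12\|x(\alpha)-x(\beta)\|^2\le\Theta(\alpha)-\Theta(\beta)
\le R^2\min\Big\{\frac{\beta-\alpha}{\beta},\frac{2\beta}{\mu}\Big\}.
\]
In particular, $\Theta$ is nonincreasing and $\|x(\varepsilon)\|\le\|x^*\|\le R$.
\end{lemma}

\begin{proof}
Let $a=x(\alpha)$ and $b=x(\beta)$. Since $\nabla f(a)=-\alpha a$ and $\nabla f(b)=-\beta b$, monotonicity gives $\langle\beta b-\alpha a,a-b\rangle\ge0$. This can be written in the two forms
\[
(\alpha+\beta)\|a-b\|^2\le(\beta-\alpha)(\|a\|^2-\|b\|^2),\qquad
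\beta\|a-b\|^2\le(\beta-\alpha)\langle a,a-b\rangle .
\]
The first form gives the left inequality and the last assertion. Hence $\Theta(\alpha)-\Theta(\beta)\le R(\|a\|-\|b\|)$. The second form gives $\|a-b\|\le R(\beta-\alpha)/\beta$. Finally, with $d=\dist(b,\Sc)$,
\[
\tfrac\mu2d^2\le f(b)-\min f\le\|\nabla f(b)\|\,d\le\beta Rd .
\]
Therefore $\|a\|-\|b\|\le\|x^*\|-\|b\|\le d\le2\beta R/\mu$.
\end{proof}

The next lemma justifies \eqref{CL}. It uses the concavity of $V$, as in \cite{Giesen} and in the sandwich algorithm \cite{Rote}.

\begin{lemma}\label{lem:test}
Let $0<\alpha<\beta\le2\alpha$ and $t=(\beta-\alpha)/2$. Suppose that $G_\alpha(a)\le\Delta$ and $G_\beta(b)\le\Delta$, and put $\Gamma=t(\|a\|^2-\|b\|^2)+2\Delta$. Then
\begin{enumerate}
\item[\rm(i)] $G_\varepsilon(b)\le\max\{\Gamma,\Delta\}$ for all $\varepsilon\in[\alpha,\beta]$;
\item[\rm(ii)] $\Gamma\le6\Delta+(\beta-\alpha)\big(\Theta(\alpha-t)-\Theta(\beta+t)\big)$.
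\end{enumerate}
\end{lemma}

\begin{proof}
The identity
\[
G_\alpha(b)+G_\beta(a)=G_\alpha(a)+G_\beta(b)+t(\|a\|^2-\|b\|^2)
\]
gives $G_\alpha(b)\le\Gamma$. The function $V$ is an infimum of affine functions, so $\varepsilon\mapsto G_\varepsilon(b)$ is convex. This proves (i).

Evaluating $\varphi_\beta$ at $x(\beta+t)$, and $\varphi_{\beta+t}$ at $b$, we obtain
\[
V(\beta)+t\Theta(\beta+t)\le V(\beta+t)\le V(\beta)+\Delta+\tfrac t2\|b\|^2 .
\]
In the same way,
\[
V(\alpha)-t\Theta(\alpha-t)\le V(\alpha-t)\le V(\alpha)+\Delta-\tfrac t2\|a\|^2 .
\]
Adding these two inequalities gives (ii).
\end{proof}

We now analyze one run. This is Nesterov's argument for strongly convex functions \cite{Nesterov} with an error term. See \cite{Vasin} for related estimates under relative noise.

\begin{lemma}\label{lem:run}
Let $0<\varepsilon\le L$ and $\tau=\frac14\sqrt{\varepsilon/L}$. Suppose that
\[
\rho\le\tfrac1{64},\qquad 64\rho^2\le\tau,\qquad
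128\rho^2\varepsilon R^2\le\Delta\le\Gamma,\qquad G_\varepsilon(z)\le\Gamma .
\]
Then $G_\varepsilon\big(\Run(\varepsilon,z,\Gamma,\Delta)\big)\le\Delta$.
\end{lemma}

\begin{proof}
Write $\bar x=x(\varepsilon)$ and $G=G_\varepsilon$, and note that $\sqrt{s\varepsilon}=2\tau$. Define the energy
\[
E_k:=G(x_k)+\frac1{2s}\|P_k\|^2,\qquad P_k:=x_k-(1-\tau)x_{k-1}-\tau\bar x .
\]
Fix $k$ and let $w=(1-\tau)x_k+\tau\bar x$. Then $x_{k+1}-w=P_{k+1}$, and
\[
y_k-w=\frac{1-2\tau}{1-\tau}\,P_k+\frac{\tau}{1-\tau}\,\tau(x_k-\bar x)
\]
is a convex combination. Convexity of $\|\cdot\|^2$ and strong convexity of $G$ give
\begin{align*}
\frac1{2s}\|y_k-w\|^2&\le\frac{1-\tau}{2s}\|P_k\|^2+\frac{\varepsilon\tau}{8(1-\tau)}\|x_k-\bar x\|^2,\\
G(w)&\le(1-\tau)G(x_k)-\frac{\varepsilon\tau(1-\tau)}2\|x_k-\bar x\|^2 .
\end{align*}
Since $\tau\le1/4$, the two right-hand sides add up to at most $(1-\tau)E_k$.

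Let $e=g_k-\nabla f(y_k)$ and $d=g_k+\varepsilon y_k$, so that $x_{k+1}=y_k-sd$. The function $G$ is convex and its gradient is $\frac1{2s}$-Lipschitz. Hence
\begin{align*}
G(x_{k+1})&\le G(w)+\langle d-e,P_{k+1}\rangle+\frac s4\|d\|^2\\
&=G(w)+\frac{\|y_k-w\|^2-\|P_{k+1}\|^2}{2s}-\frac s4\|d\|^2-\langle e,P_{k+1}\rangle .
\end{align*}
It follows that
\begin{equation}\label{eq:energy}
E_{k+1}\le(1-\tau)E_k-\frac s4\|d\|^2+\|e\|\sqrt{2sE_{k+1}} .
\end{equation}
Since $g_k=(1-s\varepsilon)d-\varepsilon x_{k+1}$, we have
\[
\|e\|\le2\rho\|g_k\|\le2\rho\big(\|d\|+\sqrt{2\varepsilon E_{k+1}}+\varepsilon R\big).
\]
By Young's inequality,
\[
\|e\|\sqrt{2sE_{k+1}}\le\frac s4\|d\|^2+\Big(8\rho^2+8\rho\tau+\frac\tau4\Big)E_{k+1}+32\tau\rho^2\varepsilon R^2 .
\]
The coefficient of $E_{k+1}$ is at most $\tau/2$. With $B=64\rho^2\varepsilon R^2\le\Delta/2$, inequality \eqref{eq:energy} becomes
\[
(1-\tau/2)(E_{k+1}-B)\le(1-\tau)(E_k-B).
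\]
Moreover, $E_1=G(z)+\frac\varepsilon8\|z-\bar x\|^2\le\frac54\Gamma$. Thus $E_{k+1}\le\Delta/2+\frac54e^{-k\tau/2}\Gamma$, which is at most $\Delta$ after the prescribed number of steps.
\end{proof}

\subsection{Complexity analysis for the two rules}

\begin{theorem}\label{thm:upper}
Let $0<\eta\le\kappa^{-1/2}$ and $0\le\rho\le\eta/120$. With either rule, Algorithm~\ref{algo} is $(\eta,\rho)$-accurate. Its number of queries is
\begin{enumerate}
\item[\rm(i)] $\mathcal O\big(\sqrt\kappa\,\eta^{-1}\ln(1/\eta)\big)$ with the closed-loop rule \eqref{CL};
\item[\rm(ii)] $\mathcal O\big(\sqrt\kappa\,\eta^{-3/2}\big)$ with the open-loop rule \eqref{OL}.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Accuracy.}
In stage $j$ we have $\mu\eta^2/32<\varepsilon\le2\alpha_j$. Hence
\[
\tau\ge\frac{\eta}{23\sqrt\kappa}\ge\frac{\eta^2}{23}\ge64\rho^2,
\qquad 128\rho^2\varepsilon R^2\le\Delta_j ,
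\]
so the conditions on $\rho$ in Lemma~\ref{lem:run} hold. For $I=[\alpha,\beta]$ of depth $i$ and $t=(\beta-\alpha)/2$, let
\[
w(I):=\frac{\beta-\alpha}{\Delta_j}\big(\Theta(\alpha-t)-\Theta(\beta+t)\big).
\]
Since $\alpha_j\le\beta+t\le\frac52\alpha_j$, Lemma~\ref{lem:path} gives $w(I)\le\bar w_{j,i}$.

We claim that every point computed in stage $j$ satisfies $G_\varepsilon(z_\varepsilon)\le\Delta_j$. For the two endpoints, this follows from Lemma~\ref{lem:run} and $G_\varepsilon(0)\le f(0)-\min f\le LR^2$. Suppose that it holds at both ends of $I$. By Lemma~\ref{lem:test}, for either rule,
\[
\sup_{\varepsilon\in I}G_\varepsilon(z_\beta)\le\max\{\Gamma(I),\Delta_j\},
\qquad \Gamma(I)\le(\bar w_{j,i}+6)\Delta_j .
\]
If $I$ is split, Lemma~\ref{lem:run} then proves the claim at its midpoint.

No interval is split once $\bar w_{j,i}\le1$, so the algorithm terminates. On an accepted interval,
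\[
\|\hat x(\varepsilon)-x(\varepsilon)\|^2\le14\Delta_j/\alpha_j=\eta^2R^2/4 .
\]
For $\varepsilon<\alpha_J$, Lemma~\ref{lem:path} gives $\|x(\varepsilon)-x(\alpha_J)\|^2\le4\alpha_JR^2/\mu\le\eta^2R^2/4$. This proves the accuracy on $[0,L]$.

\textbf{Cost of the endpoints.}
We have $\sum_{j\le J}\sqrt{L/\alpha_j}=\mathcal O(\sqrt\kappa/\eta)$. Since $2\le\kappa\le\eta^{-2}$, we also have $\ln(3LR^2/\Delta_j)=\mathcal O(\ln(1/\eta))$. These runs therefore cost $\mathcal O(\sqrt\kappa\,\eta^{-1}\ln(1/\eta))$.

\textbf{Cost of the closed-loop rule.}
We count in the manner of Birman and Solomyak \cite{BS}. By Lemma~\ref{lem:test}(ii), $\Gamma(I)\le(w(I)+6)\Delta_j$. So $I$ is split only if $w(I)>1$, and the split costs at most
\[
9\sqrt{L/\alpha_j}\,\ln(21w(I))\le36\sqrt{L/\alpha_j}\;w(I)^{1/3}.
\]
At depth $i$, the open intervals $(\alpha-t,\beta+t)$ lie in $[\frac12\alpha_j,\frac52\alpha_j]$ and cover each point at most twice. By Lemma~\ref{lem:path},
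\[
\sum_{I\text{ of depth }i}w(I)\le2^{-i}W_j,\qquad
W_j:=560\,\eta^{-2}\min\{1,\alpha_j/\mu\}.
\]
There are at most $2^i$ such intervals. Using $w(I)>1$ for the first bound and H\"older's inequality for the second, we get
\[
\sum_{\text{split }I\text{ of depth }i}w(I)^{1/3}\le\min\big\{2^{-i}W_j,\ (2^iW_j)^{1/3}\big\}.
\]
The two geometric sequences cross at $2^i=\sqrt{W_j}$, so the sum over $i$ is $\mathcal O(\sqrt{W_j})$. The splits of stage $j$ thus cost $\mathcal O(\eta^{-1}\min\{\sqrt{L/\alpha_j},\sqrt\kappa\})$. The stages with $\alpha_j\ge\mu$ cost $\mathcal O(\sqrt\kappa/\eta)$ together, and there are $\mathcal O(\ln(1/\eta))$ other stages. This proves (i).

\textbf{Cost of the open-loop rule.}
Let $i_j$ be the last depth with $\bar w_{j,i}>1$. Then
\[
2^{i_j}=\mathcal O\Big(\min\Big\{\frac1\eta,\frac{\alpha_j}{\mu\eta^2}\Big\}\Big),
\qquad \bar w_{j,i}\le4^{\,i_j+1-i}\quad(i\le i_j).
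\]
Hence $\sum_{i\le i_j}2^i\ln(21\bar w_{j,i})=\mathcal O(2^{i_j})$. Up to a constant, all the splits cost at most
\[
\sum_j\sqrt{\frac L{\alpha_j}}\,\min\Big\{\frac1\eta,\frac{\alpha_j}{\mu\eta^2}\Big\}.
\]
The terms decay geometrically on both sides of $\alpha_j=\mu\eta$, where their value is $\sqrt\kappa\,\eta^{-3/2}$. This proves (ii).
\end{proof}

\begin{remark}
(i) The rule \eqref{CL} preserves minimum-norm selection without quadratic growth. Termination and accuracy on $[\alpha_J,L]$ only use the parts of Lemma~\ref{lem:path} that do not involve $\mu$. Hence, for every smooth convex $f$ with $\|x^*\|\le R$, we have $f(\hat x(0))-\min f\le\alpha_JR^2$, and $\hat x(0)\to x^*$ strongly as $\eta\to0$.

(ii) Under \eqref{A}, one point of the curve, including $x^*$, is computed by a single open-loop run within the bound of Theorem~\ref{thm:upper}(i). Feedback gives the entire curve within the same bound.
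\end{remark}

\section{Lower complexity bounds}\label{sec:lower}

Rescaling the variable and the objective preserves $\kappa$, $\eta$, $\rho$ and the classes of Definition~\ref{def:cw}. We therefore take $L=1$ and $\mu=1/\kappa\le1/2$, and we choose $R$ freely. The hard functions are Moreau envelopes of convex functions of finitely many variables; see Lemma~\ref{lem:env}.

\subsection{Preparatory results}

We use a variant of the max-type function of Nemirovski and Yudin \cite{NY}. The idea of smoothing such a function to obtain lower bounds for smooth problems is taken from Guzm\'an and Nemirovski \cite{GN}.

Let $n\ge1$ be an integer, and let $\nu,\omega>0$ satisfy $8\nu n^2\le1$. With $\sigma:=\nu\omega\sqrt n$, define for $v\in\R^{2n}$ and $t\le0$
\begin{equation}\label{eq:chain}
q(v):=\max_{1\le i\le2n}\sigma(v_i-2i\sigma),\qquad
\phi_t(v):=\max\{t,q(v)\}+\tfrac12\|v_+\|^2 ,
\end{equation}
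where $v_+$ is the coordinatewise positive part. Let $\mathcal E_l\subset\R^{2n}$ be the space of vectors whose coordinates of index greater than $l$ vanish.

\begin{lemma}\label{lem:chain}
The following properties hold.
\begin{enumerate}
\item[\rm(i)] If $v\in\mathcal E_l$, then $\prox_{\phi_t}v\in\mathcal E_{l+1}$ for all $t\le0$, and $\prox_{\phi_0}v\in\mathcal E_l$.
\item[\rm(ii)] $q\ge-4n^2\nu^2\omega^2$ on $\mathcal E_n$.
\item[\rm(iii)] There is $\bar v\le0$ with $-\nu\bar v\in\partial q(\bar v)$, $q(\bar v)\ge-\nu\omega^2$ and $\dist(\bar v,\mathcal E_n)\ge\omega/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $p=\prox_{\phi_t}v$. The optimality condition reads
\begin{equation}\label{eq:kkt}
v_i=p_i+(p_i)_++\sigma\pi_i\qquad(1\le i\le2n).
\end{equation}
Here $(\pi_0,\dots,\pi_{2n})$ is a probability vector carried by the terms of the maximum that are active at $p$, and $\pi_0$ is the weight of the constant $t$. For $i>l$ we get $p_i=-\sigma\pi_i$. The $i$-th term thus lies in $[-(2i+1)\sigma^2,-2i\sigma^2]$. If $i\ge l+2$, it is smaller than the term of index $l+1$. If $t=0$, it is smaller than $t$. In both cases $\pi_i=0$, so $p_i=0$.

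(ii) On $\mathcal E_n$, the term of index $2n$ equals $-4n\sigma^2=-4n^2\nu^2\omega^2$.

(iii) Let $\bar\pi_i=\frac1{2n}+\nu(2n+1-2i)$ for $1\le i\le 2n$. These numbers sum to $1$ and are at least $\frac1{4n}$. At $\bar v=-\sigma\bar\pi/\nu$, all the terms of $q$ are equal to
\[
-\sigma^2\Big(\frac1{2n\nu}+2n+1\Big)\ge-\frac{\sigma^2}{n\nu}=-\nu\omega^2 .
\]
Hence $-\nu\bar v=\sigma\bar\pi\in\partial q(\bar v)$. Finally, $|\bar v_i|\ge\omega/(4\sqrt n)$ for each of the last $n$ indices.
\end{proof}

The level $t$ acts as a switch. A query reveals at most one new coordinate when $t<0$, and none when $t=0$.

\subsection{Open-loop and coordinatewise methods}

\begin{theorem}\label{thm:cw}
There are absolute constants $c,\eta_0>0$ with the following property. Let $\kappa\ge2$, $0<\eta\le\eta_0$ and $0\le\rho\le\eta$. Every $(\eta,\rho)$-accurate coordinatewise method satisfies
\[
N\ge c\,\max\left\{\frac{\kappa^{1/3}}{\eta^{4/3}\ln^{2/3}(1/\eta)},\ 
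\frac{\sqrt{\kappa\rho}}{\eta^{2}\ln(1/\eta)}\right\}.
\]
\end{theorem}

The proof has two ideas. First, we encode the binary digits of a Tikhonov parameter in different coordinates. The coordinates do not communicate, and this forces some point of the curve to be rarely approached. Second, we hide the function $q$ near that point without changing the answers in the original coordinates. The method then cannot redirect its queries.

\begin{proof}
Let $m=2^\ell$, where $\ell$ is the largest integer such that
\begin{equation}\label{eq:m}
180\,m\sqrt{\ell+1}\;\eta<1 .
\end{equation}
If $\eta_0$ is small, then $m\ge4$ and $m$ is of order $\eta^{-1}\ln^{-1/2}(1/\eta)$. Also $\rho m\le1/180$. We take $R=\sqrt{\ell+1}$ and set
\[
\lambda:=\frac{\mu}{3m},\qquad r:=\frac1{6m},\qquad \omega:=\frac r6,\qquad
n:=\left\lfloor\max\Big\{\Big(\frac1{16\lambda}\Big)^{1/3},\Big(\frac{\rho m}{16\lambda}\Big)^{1/2}\Big\}\right\rfloor .
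\]
Then $n\ge1$ and
\begin{equation}\label{eq:n}
16\lambda n^2\le\max\{1/n,\rho m\}\le1 .
\end{equation}
The product $mn$ is of order $\max\{\kappa^{1/3}m^{4/3},\sqrt{\kappa\rho}\,m^2\}$, which is the announced bound. It suffices to show that a coordinatewise method with $N\le mn$ is not $(\eta,\rho)$-accurate.

\medskip
\textbf{Step 1: one-dimensional thresholds.}
For $a=0,\dots,m$, let $\theta_a:=\lambda(1+a/m)\in[\lambda,2\lambda]$, and define on $\R$
\[
H_a(u):=\frac\lambda2(1-u)^2+\max\big\{\mu(1-u)^2,\ \theta_a(1-u)\big\}.
\]
For $0\le b<m$, let $u_{a,b}$ minimize $H_a(u)+\frac12\theta_{b+1}u^2$. We claim that
\begin{equation}\label{eq:threshold}
u_{a,b}=1\quad\text{if }b<a,\qquad u_{a,b}\le1-2r\quad\text{if }b\ge a .
\end{equation}
Use the variable $t=1-u$. The left derivative of the objective at $t=0$ is $-\theta_{b+1}<0$. For $0<t<2r=\lambda/\mu$, the derivative is
\[
(\lambda+\theta_{b+1})t+\theta_a-\theta_{b+1}.
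\]
It is positive if $b<a$. If $b\ge a$, it is less than $6\lambda r-\lambda/m=0$. This proves \eqref{eq:threshold}.

\medskip
\textbf{Step 2: a point that is rarely approached.}
For $0\le b<m$, put $a_0(b):=0$, and let
\[
a_i(b):=2^{\ell-i+1}\big\lfloor b/2^{\ell-i+1}\big\rfloor+2^{\ell-i}\qquad(1\le i\le\ell)
\]
be the thresholds met in a binary search for $b$. On $\R^{\ell+1}$ define
\[
H^b(u):=\sum_{i=0}^{\ell}H_{a_i(b)}(u^{(i)}),\qquad
\bar u^b:=(u_{a_i(b),b})_{0\le i\le\ell}.
\]
Then $-\theta_{b+1}\bar u^b\in\partial H^b(\bar u^b)$.

Run the method with exact gradients on the Moreau envelope of $H^b$, placed in the first $\ell+1$ coordinates of $\Hc$. We call this the \emph{reference run}. Let $u_k^b$ be the image under $\prox_{H^b}$ of the corresponding part of the $k$-th query. Both the envelope and the method act coordinate by coordinate. By induction on $k$, the $i$-th coordinate of $u^b_k$ therefore depends on $b$ only through $a_i(b)$.

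It follows that the sets
\[
K_b:=\{k\le N:\|u_k^b-\bar u^b\|<r\}
\]
are pairwise disjoint. Indeed, let $b<b'$, and let $i$ be the first binary digit at which they differ. Then $b<a_i(b)=a_i(b')\le b'$. So $u_k^b$ and $u_k^{b'}$ have the same $i$-th coordinate. By \eqref{eq:threshold}, the $i$-th coordinates of $\bar u^b$ and $\bar u^{b'}$ differ by at least $2r$.

Consequently, $|K_b|\le n$ for some $b$. We fix this $b$, drop it from the notation, and put
\[
\nu:=\theta_{b+1}\le2\lambda,\qquad d_k:=\|u_k-\bar u\| .
\]
By \eqref{eq:n}, $8\nu n^2\le1$. We may thus define $q$ and $\phi_t$ by \eqref{eq:chain}. Since $a_0=0$, \eqref{eq:threshold} also gives
\begin{equation}\label{eq:away}
\|u-\bar u\|<r\quad\Longrightarrow\quad1-u^{(0)}>r .
\end{equation}

\medskip
\textbf{Step 3: a switch that is almost invisible to the method.}
Let $Z:=\{r/2\}\cup\{d_k:k\in K,\ d_k\ge r/2\}$. Define $\psi\colon[0,+\infty)\to(-\infty,0]$ by $\psi(r)=0$ and
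\[
\psi'(d):=\min\Big\{\lambda\dist\big(d,\{0,\tfrac r2\}\cup[r,+\infty)\big),\ \
\lambda\dist(d,Z)+\tfrac12\rho\lambda\Big\}.
\]
The function $\psi'$ is nonnegative and $\lambda$-Lipschitz. It vanishes at $0$ and on $[r,+\infty)$. On $[0,r/2]$ the minimum is attained by the first term. Hence
\begin{equation}\label{eq:psi0}
-\lambda r^2/8\le\psi(0)\le-\lambda r^2/16\le-\nu\omega^2 .
\end{equation}
We bound the increase of $\psi$ on $[r/2,r]$ from below in two ways.
\begin{itemize}
\item The set $Z$ cuts this interval into at most $n+1$ pieces, of lengths $l_i$. So the increase is at least $\frac\lambda4\sum_il_i^2\ge\lambda r^2/(32n)$.
\item Since $\rho\le r/2$, the graph of $\psi'$ lies above a triangle of base $r/2$ and height $\rho\lambda/2$. So the increase is at least $\rho\lambda r/8=\frac34\rho m\lambda r^2$.
\end{itemize}
Together with \eqref{eq:n}, this gives
\begin{equation}\label{eq:psi1}
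-\psi(r/2)\ge\frac{\lambda r^2}{32}\max\{1/n,\rho m\}
\ge\frac12n^2\lambda^2r^2>4n^2\nu^2\omega^2 .
\end{equation}

Put $\chi(u):=\psi(\|u-\bar u\|)$, which is a $C^1$ function. Define on $\R^{\ell+1}\times\R^{2n}$
\[
h(u,v):=H(u)+\phi_{\chi(u)}(v)
=\max\big\{H(u)+\chi(u),\ H(u)+q(v)\big\}+\tfrac12\|v_+\|^2 .
\]
The function $H$ is $\lambda$-strongly convex, and $d\mapsto\psi(d)+\frac\lambda2d^2$ is convex and nondecreasing. So $H+\chi$ is convex, and so is $h$.

Let $\mathbf 1=(1,\dots,1)\in\R^{\ell+1}$. We have $H(u)\ge(\mu+\frac\lambda2)\|u-\mathbf1\|^2$. By \eqref{eq:away} and \eqref{eq:psi0}, $\chi(u)\ge-\frac\lambda2\|u-\mathbf1\|^2$. Therefore
\[
h(u,v)\ge\mu\|u-\mathbf1\|^2+\tfrac12\|v_+\|^2 ,
\]
and $h$ vanishes on $\{\mathbf1\}\times\{v\le0\}$. Let $f$ be the Moreau envelope of $h$, placed in the first $\ell+1+2n$ coordinates. By Lemma~\ref{lem:env}, $f$ satisfies \eqref{A} with $R=\sqrt{\ell+1}$.

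By Lemma~\ref{lem:chain}(iii) and \eqref{eq:psi0}, we have $q(\bar v)\ge\chi(\bar u)$. Hence $-\nu(\bar u,\bar v)\in\partial h(\bar u,\bar v)$. Lemma~\ref{lem:env} now gives
\begin{equation}\label{eq:target}
x(\bar\varepsilon)=(1-\nu)(\bar u,\bar v),\qquad \bar\varepsilon:=\nu/(1-\nu)\le1 .
\end{equation}

\medskip
\textbf{Step 4: the answers.}
To a query $y_k=(y_k',y_k'')\in\R^{\ell+1}\times\R^{2n}$ we answer with the value $f(y_k)$ and the vector
\[
g_k:=y_k-(u_k,p_k),\qquad
u_k:=\prox_Hy_k',\qquad p_k:=\prox_{\phi_{\chi(u_k)}}y_k'' .
\]
The other coordinates of all queries and answers are zero. The first $\ell+1$ coordinates evolve exactly as in the reference run, so $u_k$ is the point of Step~2.

For $k\notin K$ we have $\chi(u_k)=0$. Recall that the functions $\Phi_{k,i}$ vanish at the origin and that $|K|\le n$. By Lemma~\ref{lem:chain}(i) and induction,
\begin{equation}\label{eq:support}
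y_k''\in\mathcal E_n\quad\text{and}\quad p_k\in\mathcal E_n\qquad\text{for all }k\le N .
\end{equation}

We check that these answers are admissible. Let $\pi_0$ be the weight of the constant $\chi(u_k)$ in \eqref{eq:kkt}, and let $e_k:=(\pi_0\nabla\chi(u_k),0)$. Combine the subgradients of the active convex pieces of $h$ with the weights $\pi$. This gives $g_k+e_k\in\partial h(u_k,p_k)$, that is, $(u_k,p_k)=\prox_h(y_k+e_k)$. Since $\prox_h$ is nonexpansive,
\[
\|g_k-\nabla f(y_k)\|=\|\prox_h(y_k+e_k)-\prox_hy_k\|\le\pi_0\,\psi'(d_k).
\]
There are three cases.
\begin{itemize}
\item If $d_k\ge r$, then $\psi'(d_k)=0$, and the answer is exact.
\item If $d_k<r/2$, then $\chi(u_k)\le\psi(r/2)<q(p_k)$ by \eqref{eq:psi1}, \eqref{eq:support} and Lemma~\ref{lem:chain}(ii). So $\pi_0=0$, and the answer is exact.
\item If $r/2\le d_k<r$, then $d_k\in Z$, and the error is at most $\rho\lambda/2$. By \eqref{eq:away}, $u_k^{(0)}<1$. Every subgradient of $H_0$ at such a point has modulus at least $\lambda$, so $\|g_k\|\ge\lambda$. Hence $\|\nabla f(y_k)\|\ge\lambda/2$, and the relative error is at most $\rho$.
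\end{itemize}

\medskip
\textbf{Step 5: conclusion.}
Let $\Sigma$ change the signs of the last $n$ coordinates of $v$. The function $f\circ\Sigma$ also satisfies \eqref{A}. By \eqref{eq:support}, $\Sigma$ fixes all the vectors $y_k$ and $g_k$. The same answers are thus admissible for $f\circ\Sigma$, and the method returns the same curve for both functions.

By \eqref{eq:target} and Lemma~\ref{lem:chain}(iii), the two viscosity curves are at distance at least $(1-\nu)\omega/2$ at $\bar\varepsilon$. Since $\nu\le1/8$, the error for one of the two functions is at least $\omega/5=1/(180m)$. By \eqref{eq:m}, this exceeds $\eta R$.
\end{proof}

\begin{remark}
(i) The condition $\Phi_{k,i}(0)=0$ matters only for the coordinates of $v$. An open-loop method is coordinatewise in every orthonormal basis. We may therefore choose these basis vectors orthogonal to finitely many given points. So Theorem~\ref{thm:cw} also covers open-loop methods with arbitrary starting points.

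(ii) The separation is due to the nonlinearity of $\nabla f$. If $f$ is quadratic, $N$ exact open-loop queries determine the first $N$ Krylov vectors. From them one can simulate $N$ steps of a run started at $0$, for every $\varepsilon$ at once. The bound of Theorem~\ref{thm:upper}(i) is then attained without feedback.
\end{remark}

\subsection{Arbitrary methods}

It remains to show that no other use of feedback improves on \eqref{CL}.

\begin{theorem}\label{thm:all}
There are absolute constants $c,\eta_0>0$ such that, for $\kappa\ge2$ and $0<\eta\le\eta_0$, every $(\eta,0)$-accurate method satisfies $N\ge c\sqrt\kappa\,\eta^{-1}\ln(1/\eta)$.
\end{theorem}

\begin{proof}
Take $R=1$, $\omega:=5\eta$ and $H(u):=2\mu(1-u)^2$ on $\R$. For the integers $2\le a\le1/(32\omega)$, put
\[
t_a:=16\omega^2a^2,\quad r_a:=16\omega^2a,\quad \bar u_a:=1-t_a,\quad
\nu_a:=\frac{4\mu t_a}{1-t_a},\quad n_a:=\big\lfloor(8\nu_a)^{-1/2}\big\rfloor .
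\]
Then $H'(\bar u_a)=-\nu_a\bar u_a$ and $\nu_a\le8\mu t_a\le1/16$. Consequently $n_a\ge\sqrt\kappa/(64\omega a)$, and for small $\eta$
\[
\sum_an_a\ge c\sqrt\kappa\,\eta^{-1}\ln(1/\eta).
\]
Suppose that $N\le\sum_an_a$. Let $q^a$, $\phi_t^a$ and $\bar v^a$ be the objects of Lemma~\ref{lem:chain} for the parameters $(n_a,\nu_a,\omega)$. Define
\begin{gather*}
\chi_a(u):=-2\mu\int_{|u-\bar u_a|}^{+\infty}\dist\big(d,\{0\}\cup[r_a,+\infty)\big)\,\mathrm dd,\\
h\big(u,(v^a)_a\big):=H(u)+\sum_a\phi^a_{\chi_a(u)}(v^a).
\end{gather*}
The function $\chi_a$ is negative exactly on $\{|u-\bar u_a|<r_a\}$, and these intervals are disjoint. Its derivative is $2\mu$-Lipschitz, and its minimum is
\[
\chi_a(\bar u_a)=-\mu r_a^2/2\le-\nu_a\omega^2 .
\]
Hence $H+\sum_{a\in B}\chi_a$ is convex for every set $B$ of indices. Expanding the sum of maxima shows that $h$ is convex.

Where $\chi_a<0$ we have $1-u\ge r_a$. Therefore $h\ge\mu(1-u)^2+\frac12\|v_+\|^2$, and $h$ vanishes on $\{1\}\times\{v\le0\}$. By Lemma~\ref{lem:env}, the envelope $F$ of $h$ gives functions satisfying \eqref{A}. Let $z_a$ be the point with $u=\bar u_a$, $v^a=\bar v^a$, and all other blocks equal to zero. By Lemma~\ref{lem:chain}(iii), $-\nu_az_a\in\partial h(z_a)$. So $(1-\nu_a)z_a$ is the point of the viscosity curve of $F$ with parameter $\nu_a/(1-\nu_a)\le1$.

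Consider an argument $y$ whose block $y^a$ lies in $\mathcal E_{l_a}$ for each $a$, and let $(u,(p^a)_a)=\prox_hy$. Minimizing with $u$ fixed gives $p^a=\prox_{\phi^a_{\chi_a(u)}}y^a$. At most one $\chi_a(u)$ is nonzero. By Lemma~\ref{lem:chain}(i), $\nabla F(y)$ involves at most one new coordinate, the next one in a single block.

We now use the standard resisting oracle \cite{NY}. Let $f(x):=F\big((\langle x,e_i\rangle)_i\big)$, where the orthonormal vectors $e_i$ are chosen during the run. The vector for the coordinate $u$ is chosen first. Every other vector is chosen when its coordinate first appears in a gradient, orthogonally to the earlier vectors and to all queries made so far. The remaining vectors are chosen at the end, orthogonally to everything else. All answers are then exact for the final $f$.

At most $N$ coordinates of $v$ have appeared, so some block $a$ has revealed at most $n_a$ of them. Changing the signs of its last $n_a$ vectors does not change any answer. As in Step~5 above, the error for one of the two functions is at least $(1-\nu_a)\omega/4>\eta$.
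\end{proof}

\section{Conclusion, perspective}\label{sec:concl}

For computing the viscosity curve under quadratic growth, choosing the Tikhonov parameters from the norms of the iterates gives the optimal order of complexity. Every prescribed choice of coefficients loses a power of the accuracy, and coordinatewise adaptation does not recover it. When relative errors proportional to $\eta$ must be tolerated, the loss is $\eta^{-1/2}$ up to logarithms.

Three questions remain. The first is the open-loop exponent for exact gradients, which lies in $[4/3,3/2]$. For $\rho=0$, our proof is limited by the requirement that $\psi'$ vanish at the radii visited by the method. The second is the optimal order under H\"olderian growth. The third is whether a single trajectory of \ref{triga}, without restarts, can attain the closed-loop bound.

\appendix
\section{Moreau envelopes}\label{app}

\begin{lemma}\label{lem:env}
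Let $0<\mu\le1/2$. Let $h\colon\R^d\to[0,+\infty)$ be convex with nonempty zero set $S$, and suppose that $h\ge\mu\dist(\cdot,S)^2$. Put
\[
F(x):=\min_z\Big\{h(z)+\tfrac12\|x-z\|^2\Big\}.
\]
Then $F$ is convex, $\nabla F=\mathrm{Id}-\prox_h$ is $1$-Lipschitz, $\arg\min F=S$, and $F\ge\frac\mu2\dist(\cdot,S)^2$. If $0<\nu<1$ and $-\nu z\in\partial h(z)$, then $(1-\nu)z$ minimizes $F+\frac\varepsilon2\|\cdot\|^2$ for $\varepsilon=\nu/(1-\nu)$.

For every linear isometry $U\colon\R^d\to\Hc$, the function $F\circ U^*$ satisfies \eqref{A} with $L=1$ and any $R\ge\dist(0,S)$. Its viscosity curve is the image under $U$ of that of $F$.
\end{lemma}

\begin{proof}
The convexity of $F$, the formula and Lipschitz constant of $\nabla F$, and the equality $\arg\min F=S$ are standard; see \cite[Chapter~12]{BC}. Since $\mu\le1/2$,
\[
h(z)+\tfrac12\|x-z\|^2\ge\mu\big(\dist(z,S)^2+\|x-z\|^2\big)\ge\tfrac\mu2\dist(x,S)^2 .
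\]
If $-\nu z\in\partial h(z)$ and $x=(1-\nu)z$, then $\prox_hx=z$. Hence $\nabla F(x)=-\nu z=-\varepsilon x$. The last assertions follow by decomposing $\Hc$ into the range of $U$ and its orthogonal complement.
\end{proof}

\end{document}
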